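# A frequency limit for Hebbian learning of limit cycles, sharp at high activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fournier, Spallanzani and Urbani found that a periodic drive and Hebbian plasticity can imprint a limit cycle on a random network with quadratic interactions. We determine how fast a learned cycle of their model can be at high activity. Consider a bounded stimulus independent of the random couplings, applied for a bounded time, or for a time $o(\sqrt N)$ if it is a fixed sum of sinusoids. As $N\to\infty$, every periodic orbit of the trained network with peak activity $q\ge1$ has frequency at most $(1+o(1))\,g\sqrt{G'(q)}+O(1/q)$, where $g^2G$ is the covariance of the random field. At large $q$, any fixed fraction below one of $g\sqrt{G'(q)}$ can be taught with the same Hebbian rule and a suitably designed open-loop stimulus. Symmetric matrices of rank three support stable cycles that are almost $\sqrt2$ times faster, so the limit comes from learning and not from the symmetry of the synapses.

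**Introduction –** A Hebbian synaptic matrix is symmetric and by itself produces only relaxation. It is therefore surprising that it can store a rhythm. Fournier, Spallanzani and Urbani [1] showed that it does, by integrating dynamical mean field theory (DMFT) numerically and simulating finite networks. They noted that the learned period differs from that of the drive. They left open the effect of more complex stimuli, and whether this mechanism can teach a cycle of predefined frequency and amplitude.

We address both questions in their model. We prove a frequency bound that holds for all plasticity parameters and all bounded stimuli that are independent of the couplings, within the training times stated below. We then construct stimuli that approach the bound at high activity. The theorems concern exact periodic orbits of large finite networks, and do not assume DMFT.

**Related literature –** Rajan, Abbott and Sompolinsky [2] studied the entrainment of random networks, and Clark and Abbott [3] their coupling to Hebbian synapses. The solvable models used here were developed by Fournier and Urbani [4]. FORCE [5] teaches prescribed rhythms, but needs an error signal. The closest work to [1] is that of Wakhloo, Clark and Abbott [6], who trace transient oscillations under ongoing plasticity to complex outlier eigenvalues and use this to design oscillations. We know of no earlier bound that is optimized over stimuli.

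Several of our tools are borrowed. Period bounds through Wirtinger's inequality descend from Yorke's theorem [7], and Robinson and Vidal-López allow an arbitrarily large self-adjoint part [8]. Such bounds use a worst-case Lipschitz constant, so they cannot distinguish learned matrices from other symmetric ones. The factor $\sqrt2$ is the ratio of the numerical radius to the spectral radius of a Ginibre matrix [9]. Our target plane is a geometric Krylov series, in the spirit of Schuessler et al. [10]. We also use adaptive Gaussian conditioning [11] and the successive enlargement of control spaces of Agrachev and Sarychev [12].

**The model –** On $\mathbb R^N$ put $\langle x,y\rangle=x\cdot y/N$, with norm $\|\cdot\|$, and let $x\otimes y$ be the map $v\mapsto x\langle y,v\rangle$. The model of [1] is
$$
\dot x=-\hat\mu(\|x\|^2)x+f(x)+Ax+h(t),\qquad p\dot A=-A+k\,x\otimes x, \tag{1}
$$
with $x(0)\sim\mathcal N(0,I)$ and $A(0)=0$. The field $f$ is centered Gaussian and independent of $x(0)$, with $\mathbb E f_i(x)f_j(y)=\delta_{ij}\,g^2G(\langle x,y\rangle)$. As in [1],
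$$
G(z)=g_1^2z+2g_2^2z^2,\qquad \hat\mu(z)=1+z+z^2 .
$$
We fix any $g,g_1,g_2>0$. Constants may depend on these numbers, but never on $N$ or on the activity $q$. "With high probability" (w.h.p.) refers to $N\to\infty$.

**The learning protocol –** A protocol consists of constants $k\in\mathbb R$ and $p>0$, times $T_{\rm st}\le T_{\rm ht}$, and a stimulus $h$ that vanishes after $T_{\rm st}$. The stimulus and the initial state are jointly independent of $f$, and w.h.p. $\|h(t)\|$ is bounded uniformly in $t$ and $N$. At $T_{\rm ht}$ the matrix $A$ is frozen, leaving the *frozen network*
$$
\dot x=-\hat\mu(\|x\|^2)x+f(x)+Ax. \tag{2}
$$
We call the protocol *admissible* in either of two cases.

(A) The time $T_{\rm ht}$ is bounded as $N\to\infty$. This is the regime of DMFT.

(B) We have $T_{\rm ht}=o(\sqrt N)$, and before $T_{\rm st}$ the stimulus is a sum of finitely many sinusoids with fixed frequencies and bounded vector amplitudes. This includes the drive of [1].

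**Activity and frequency –** The *peak activity* of a nonconstant periodic orbit is $\max_t\|x(t)\|^2$. Its *frequency* is $\Omega=2\pi/T^*$, where $T^*$ is the period. For $b\in[0,1)$, a *$(q,b)$-circle* is a curve
$$
X(\theta)=\sqrt q\,\big[\sqrt b\,u+\sqrt{1-b}\,(v_1\cos\theta+v_2\sin\theta)\big]
$$
with $u,v_1,v_2$ orthonormal. A fraction $b$ of its activity is static and the rest oscillates. An orbit is *within $\delta$* of the circle if $\|x(t)-X(\Omega t)\|\le\delta$ for all $t$. The critical frequency is
$$
\Omega_c(q)=g\sqrt{G'(q)}=g\sqrt{g_1^2+4g_2^2q}. \tag{3}
$$

**Phase diagram –** The first result limits what can be learned.

**Theorem 1.** *Fix an admissible protocol and $\epsilon>0$. W.h.p. the following holds for all $q\ge1$ and all nonconstant periodic orbits of the frozen network, stable or not.*

*(a) If the peak activity is $q$, then $\Omega\le(1+\epsilon)\Omega_c(q)+C/q$.*

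*(b) If the orbit is within $\delta\le\frac14\sqrt{q(1-b)}$ of a $(q,b)$-circle, then $\Omega\le(1+\epsilon)\Omega_c(bq)+C_b(\delta+1/q)$.*

*The constants $C$ and $C_b$ do not depend on the protocol or on $\epsilon$.*

The second result shows that, at high activity, sinusoids below this limit can be taught.

**Theorem 2.** *Fix $b\in[0,1)$ and $\eta\in(0,1)$. For every sufficiently large $q$ there is a protocol of type (A), with $k=p>0$ and $T_{\rm st}=T_{\rm ht}$, after which the network converges w.h.p. to an exponentially stable limit cycle. The cycle is within $C_{b,\eta}\,q^{-1/2}$ of a $(q,b)$-circle, and*
$$
|\Omega-\eta\,\Omega_c(bq)|\le C_{b,\eta}/q .
$$
*The stimulus is a finite sum $\sum_jh_j(t)\mathbf e_j$. The functions $h_j$ are deterministic and do not depend on $N$. The $\mathbf e_j$ are i.i.d. standard Gaussian vectors, independent of $f$ and $x(0)$.*

Thus Theorem 1(b) is asymptotically sharp as $q\to\infty$, for every $b$. Taking $b$ and $\eta$ near one shows the same for Theorem 1(a). For the couplings used in [1], $\Omega_c(q)=1.6\sqrt{1+q}$. In particular, the threshold for large sinusoids centered at the origin is $1.6$. Faster sinusoids require a static baseline.

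The third result shows that faster cycles exist.

**Theorem 3.** *Fix $b\in[0,1)$ and $\epsilon>0$. For every sufficiently large $q$, w.h.p. there is a positive semidefinite $A$ of rank at most three, depending on $f$, for which (2) has an exponentially stable limit cycle. The cycle is within $C_{b,\epsilon}\,q^{-1/2}$ of a $(q,b)$-circle, and $\Omega\ge(\sqrt2-\epsilon)\,\Omega_c(bq)$.*

**The mechanism –** All terms of (2) other than $f$ form a gradient, so rotation must come from $f$. Plasticity can only select where in state space that rotation is used. Training evaluates $f$ in $o(N)$ directions, each chosen before $f$ is seen there. On their span the field has its typical gain $\Omega_c$. The cycles of Theorem 3 lie in exceptional directions that training does not find.

For Theorem 2, the useful plane is strongly correlated with $f$, so the stimulus cannot point along it. Instead we use $A$ as a temporary associative memory. An unused input pattern becomes a key that recalls a vector $f(v)$. Presenting the key then drives the network along a direction that the teacher never observes. Iterating this reaches the target plane, and a final consolidation makes the keys negligible.

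**Discussion –** Within admissible protocols and at high activity, richer stimuli can raise the learned frequency to $\Omega_c$ and, to leading order, no further. The constants have not been computed, so we make no numerical prediction for the simulations of [1]. The stimulus of Theorem 2 is aperiodic, long and finely tuned, and the required $N$ may be very large. It shows what the Hebbian rule can achieve and is not offered as a biological protocol. We do not know how much the time $o(\sqrt N)$ in (B) can be extended, and we do not claim that $\sqrt2$ is optimal in Theorem 3.

# End Matter

## I. What training reveals about the field

For a Hilbert space $V$ put $\mathcal F(V)=V\oplus\mathrm{Sym}^2V$ and $\varphi(x)=(gg_1x,\ \sqrt2\,gg_2\,x\otimes x)$. With $\xi=g^2G$,
$$
\langle\varphi(x),\varphi(y)\rangle=\xi(\langle x,y\rangle),\qquad
\|D\varphi(x)y\|^2=\xi'(\|x\|^2)\|y\|^2+\xi''\langle x,y\rangle^2. \tag{4}
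$$
If $V$ is finite-dimensional, the vectors $\varphi(x)$ span $\mathcal F(V)$. We realize the field as $f=J\varphi$, where the linear map $J$ sends an orthonormal basis of $\mathcal F(\mathbb R^N)$ to i.i.d. $\mathcal N(0,I_N)$ vectors.

Write $x\odot y=(x\otimes y+y\otimes x)/2$. For unit vectors, $\langle v,J(y,0)\rangle$ and $\langle v,J(0,x\odot y)\rangle$ are Gaussian with variance at most $1/N$. A union bound over nets of size $e^{O(N)}$ gives, w.h.p.,
$$
\|J(y,0)\|\le C\|y\|,\qquad \|J(0,x\odot y)\|\le C\|x\|\|y\|\qquad\text{for all }x,y. \tag{5}
$$
We work on this event.

Call $U$ *explored* if it is the last term of a chain $0=U_0\subset\dots\subset U_d$ of the following kind. Each $U_j$ is obtained by adding a unit vector orthogonal to $U_{j-1}$, chosen using only $f|_{U_{j-1}}$ and randomness independent of $f$.

**Lemma 1.** *Given the exploration and $f|_U$, the restriction of $J$ to $\mathcal F(U)^\perp$ is still standard Gaussian. If $d=o(N)$ and $\epsilon>0$, then w.h.p.*
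$$
\|Df(x)y\|\le(1+\epsilon)\|D\varphi(x)y\|\qquad\text{for all }x,y\in U. \tag{6}
$$

*Proof.* Knowing $f|_{U_j}$ is the same as knowing $J$ on $\mathcal F(U_j)$. The space $\mathcal F(U_j)\ominus\mathcal F(U_{j-1})$ is determined before $J$ is revealed on it. Induction gives the first claim. It also shows that, in the chosen basis, $f|_U$ has the same law as for a fixed subspace.

Every $D\varphi(x)y$ is a multiple of some $\psi=(sy,\ x'\odot y)$ with $s^2+\|x'\|^2=\|y\|=1$. Here $\|\psi\|^2\ge1/2$. For fixed $\psi$, the ratio $\|J\psi\|^2/\|\psi\|^2$ has law $\chi^2_N/N$, so it exceeds $1+\epsilon$ with probability at most $e^{-c_\epsilon N}$. Take a union bound over a fine net of size $e^{O_\epsilon(d)}$, and use (5) between net points. ∎

**Lemma 2.** *For an admissible protocol and $\epsilon>0$ there is an explored $U$ of dimension $o(N)$ such that $\|P_U^\perp A(T_{\rm ht})\|\le\epsilon$ w.h.p.*

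*Proof.* Constants here may depend on the protocol and on $\epsilon$. If $\|x\|$ first reached a large level $R$, then $\|A\|\le|k|R^2$ and $\frac d{dt}\|x\|\le-R^5+CR^3<0$, which is impossible. So $(x,A)$ stays in a fixed ball. By (5), the vector field is Lipschitz on balls uniformly in $N$.

In case (A), use Euler's method and integrate $h$ exactly. A bounded number of steps gives error $\epsilon$.

In case (B), the vector field is polynomial with bounded multilinear coefficients. Solutions starting in a fixed ball are therefore analytic and bounded on a complex time disk of fixed radius $2\tau$. Use Taylor's method of order $n$, with $O(1+T_{\rm ht})$ steps of length at most $\tau$ and a grid point at $T_{\rm st}$. The local error is at most $C2^{-n}$, and the global error at most $Ce^{CT_{\rm ht}}2^{-n}$. Hence $n=O(1+T_{\rm ht})$ suffices, and $O((1+T_{\rm ht})^2)=o(N)$ Taylor coefficients of $x$ are computed.

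In both methods each new vector is computed from $x(0)$, $h$, and the restriction of $f$ to the span of the earlier vectors. Their span, padded if necessary, is explored. It contains the range of the computed approximation to $A$. ∎

## II. The frequency bound

*Units.* Given $q\ge1$, measure $x$ in units of $\sqrt q$ and time in units of $1/\Omega_c(q)$. Keeping the same letters for the rescaled objects, (2) becomes
$$
\dot x=-M\nu(\|x\|^2)x+f(x)+Ax,\qquad M=\frac{\hat\mu(q)}{\Omega_c(q)}\asymp q^{3/2},\qquad \nu(a)=\frac{\hat\mu(qa)}{\hat\mu(q)}. \tag{7}
$$
Now $\xi'(a)=\alpha+(1-\alpha)a$ with $\alpha=g_1^2/G'(q)$. Equations (4) and (6) keep their form, and $f$ is bounded in $C^2$ on fixed balls uniformly in $q$. We have $\nu(1)=1$ and $\nu'(1)\ge1$. On $[\frac12,1]$ we have $\nu\ge\frac14$, $a\nu'(a)\ge\frac14$ and $\nu'\le2$. A frequency error $O(1/M)$ is $O(1/q)$ in the original units.

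*Proof of Theorem 1(a).* Assume $\epsilon\le1$. Lemmas 1 and 2 give one subspace $U$ that satisfies (6), and $\|P_U^\perp A\|\le1$ in these units for every $q\ge1$. We must show $\Omega\le1+\epsilon+C/M$ when $\max\|x\|=1$.

Let $\bar x$ be the mean of the orbit, $E=\oint\|\dot x\|^2$ and $\ell=\oint\|\dot x\|$, with integrals over one period. The gradient terms do no work over a period, so
$$
E=\oint\langle f(x),\dot x\rangle=-\oint\langle x-\bar x,\,Df(x)\dot x\rangle. \tag{8}
$$
Wirtinger's inequality reads $\oint\|x-\bar x\|^2\le E/\Omega^2$. With Cauchy–Schwarz,
$$
\oint\|x-\bar x\|\|\dot x\|\le E/\Omega,\qquad \|x-\bar x\|\le\ell,\qquad \ell^2\le2\pi E/\Omega. \tag{9}
$$
Hence $\Omega\le C$, which settles the case of bounded $M$. We may now assume that $M$ is large and $\Omega\ge1$.

*Radial motion.* Put $a=\|x\|^2$ and $\sigma=\langle x,\dot x\rangle=\dot a/2$. Differentiate $\sigma=-M\nu a+\langle x,Ax+f\rangle$ and use $(A-M\nu)x=\dot x-f$. Since $A$ is symmetric, it drops out:
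$$
\dot\sigma+2Ma\nu'(a)\sigma=2\|\dot x\|^2-\langle f,\dot x\rangle+\langle x,Df\,\dot x\rangle\ \ge\ 2\|\dot x\|^2-C\|\dot x\|. \tag{10}
$$
The right side is bounded below by a constant. Starting at the peak, where $a=1$ and $\sigma=0$, we get $\sigma\ge-C/M$ as long as $a\ge\frac12$. Since $T^*\le2\pi$, it follows that $a\ge\frac12$ on the whole orbit.

Integrate (10) over $\{\sigma<0\}$, where the integral of $\dot\sigma$ vanishes. Together with $\oint\sigma=0$, this gives
$$
\oint|\sigma|\le C\ell/M. \tag{11}
$$

*Motion outside $U$.* The component $w=P_U^\perp x$ obeys
$$
\dot w=-M\nu w+P_U^\perp(Ax+f),\qquad
\ddot w=-M\nu\dot w-2M\nu'\sigma w+P_U^\perp(A+Df)\dot x .
$$
At a maximum of $\|w\|$, the first equation gives $\|w\|\le C/M$. The second then gives $\frac d{dt}\|\dot w\|\le-\frac M4\|\dot w\|+C\|\dot x\|$. Therefore
$$
\|w\|\le C/M,\qquad \oint\|\dot w\|\le C\ell/M. \tag{12}
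$$

*Conclusion.* Apply (6) and (4) to $P_Ux$ and $P_U\dot x$, whose inner product is $\sigma-\langle w,\dot w\rangle$. We obtain
$$
\|Df(x)\dot x\|\le(1+\epsilon+C/M)\|\dot x\|+C(|\sigma|+\|\dot w\|).
$$
Insert this in (8) and use (9), (11) and (12):
$$
E\le(1+\epsilon+C/M)\,E/\Omega+C\ell^2/M\le(1+\epsilon+C'/M)\,E/\Omega .\qquad∎
$$

*Proof of Theorem 1(b).* In rescaled units $\delta\le\frac14\sqrt{1-b}$, so $\frac34\le\|x\|\le\frac54$. As above, $\|w\|\le C/M$. Hence the circle $X$ and its center $c$ lie within $\delta'=\delta+C/M$ of $U$. By (6) and (4),
$$
\|Df(c)(X-c)\|\le(1+\epsilon)\sqrt{\xi'(b)(1-b)}+C\delta'.
$$
Since $f$ is quadratic, $f(X)-Df(c)(X-c)$ is $\pi$-periodic in $\theta$. It does not contribute to $\int_0^{2\pi}\langle f(X),X'\rangle\,d\theta$.

Let $v^2=E/T^*$. Replacing $x(t)$ by $X(\Omega t)$ changes the time average of $\langle f(x),\dot x\rangle$ by at most $C\delta(v+\Omega)$, after one integration by parts. So
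$$
v^2\le\Omega\big[(1+\epsilon)(1-b)\sqrt{\xi'(b)}+C\delta'\big]+C\delta v .
$$
Wirtinger's inequality gives $v\ge\Omega(\sqrt{1-b}-\delta)$. Divide the display by $v$ and use this on both sides to get $\Omega\le(1+\epsilon)\sqrt{\xi'(b)}+C_b\delta'$. Since $\Omega_c(q)\le C\sqrt q$, this is the claim. ∎

## III. A criterion for a stable cycle

We keep the units of (7) and put $\gamma(s)=\xi'(s\sqrt b)/\sqrt{\xi'(b)}$. Let $P$ project onto the span of orthonormal vectors $u,v_1,v_2$. Write $(s,\zeta)\in\mathbb R\times\mathbb C$ for $su+\mathrm{Re}\,\zeta\,v_1+\mathrm{Im}\,\zeta\,v_2$. When $b=0$, omit $u$ and $s$ throughout; $\gamma$ is then constant.

**Lemma 3.** *Fix $b$, a radius $R$, and a compact subset $\Lambda$ of $\{\mathrm{Re}\,\lambda>0,\ \mathrm{Im}\,\lambda>0\}$. Let $q$ be large and $\lambda\in\Lambda$. Suppose that on the ball of radius 2 in $\operatorname{ran}P$, the map $Pf$ is within $1/M$ in $C^1$ of*
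$$
(s,\zeta)\mapsto(0,\ \lambda\gamma(s)\zeta). \tag{13}
$$
*Suppose also that $A$ is within $1/M$ in operator norm of*
$$
A_*=MP+\gamma(\sqrt b)\,\mathrm{Re}\,\lambda\ u\otimes u. \tag{14}
$$
*Then (7) has an exponentially stable cycle within $O(1/q)$ of the $(1,b)$-circle of this frame. Its frequency is $\omega_0+O(1/M)$, where $\omega_0=\mathrm{Im}\,\lambda\sqrt{\xi'(b)}$. It attracts every $x$ such that $\|x\|\le R$ and $Px$ is within $1/M$ of the circle.*

*Proof.* Note that $M\omega_0\ge cq$. If $b>0$, then also $\omega_0\ge c$ and $\gamma'\ge c$. With $Px=(s,\zeta)$, use the coordinates
$$
\theta=\arg\zeta,\qquad \chi=\log\frac{|\zeta|\sqrt b}{s\sqrt{1-b}},\qquad n=(\|Px\|-1,\ x-Px),
$$
omitting $\chi$ if $b=0$.

The large part $M(P-\nu)x$ of the vector field leaves $\theta$ and $\chi$ unchanged. It contributes $M\Phi(n)$ to $\dot n$, where $\Phi(0)=0$ and $D\Phi(0)=-\mathrm{diag}(2\nu'(1),I)\le-I$. The rest of the vector field is bounded in $C^2$. Thus $\dot n=M\Phi(n)+O(1)$. For $|\chi|\le1$ and $n=O(1/M)$,
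$$
\dot\theta=\mathrm{Im}\,\lambda\,\gamma(s(\chi))+O(1/M),\qquad
\dot\chi=\mathrm{Re}\,\lambda\,[\gamma(s(\chi))-\gamma(\sqrt b)]+O(1/M). \tag{15}
$$
Here $s(\chi)$ is the value of $s$ on the unit sphere, so $s(0)=\sqrt b$ and $s'<0$. The errors remain $O(1/M)$ after differentiation in $\chi$. For suitable $C_1$ and then $C_2$, the tube $\|n\|\le C_1/M$, $|\chi|\le C_2/M$ is therefore forward invariant.

The stated initial points enter the tube. Under $\dot n=\Phi(n)$, the ratio $\|x-Px\|/\|Px\|$ decays as $e^{-t}$, so $\|Px\|$ stays bounded below and tends to one. The true trajectory therefore reaches $\|n\|\le C_1/M$ in time $O(M^{-1}\log M)$, during which $\chi$ changes by $o(1)$. Then (15) brings $\chi$ into the tube.

In the tube $\dot\theta=\omega_0+O(1/M)>0$, so we may use $\theta$ as time. With $Z=(\dot\chi,\dot n)$, the Jacobian in $(\chi,n)$ is
$$
\dot\theta^{-1}\big[DZ-Z\otimes\nabla\dot\theta/\dot\theta\big].
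$$
The $nn$ block of the bracket has symmetric part at most $-M+O(1/\omega_0)\le-M/2$. If $b>0$, the $\chi\chi$ entry is at most $-c$, because $\dot\chi=O(1/M)$, and the off-diagonal blocks are $O(1)$. So the symmetric part is negative definite for large $q$.

The cross-section of the tube is convex, so the return map is a contraction. Its fixed point is the cycle. Over one period, $\theta$ deviates from uniform rotation by $O(1/(M\omega_0))=O(1/q)$. ∎

*Proof of Theorem 3.* Fix a unit vector $u$, and let $L$ be the compression of $Df(\sqrt b\,u)/\sqrt{\xi'(b)}$ to $u^\perp$. In an orthonormal basis its entries are i.i.d. $\mathcal N(0,1/N)$. Its symmetric and antisymmetric parts are independent.

By the semicircle law, for small $\epsilon'>0$ the antisymmetric part has $\lfloor\epsilon'N\rfloor$ orthogonal invariant planes with rotation rate at least $\sqrt2-\epsilon/2$. Give their sum the complex structure of a quarter turn in each plane, in the direction of rotation. The compression of the symmetric part to this space splits into independent complex-linear and antilinear parts. The first is a GUE matrix whose top eigenvalue tends to a positive constant.

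Let $v_1$ be its top eigenvector and $v_2=iv_1$. By independence, the antilinear part compresses to $o(1)$ on this plane. So $L$ compresses to multiplication by $\lambda$, up to $o(1)$. Here $\lambda$ lies in a fixed compact subset of the open first quadrant, and $\mathrm{Im}\,\lambda\ge\sqrt2-\epsilon/2$.

For $y\perp u$, Gaussian regression using (4) gives $\mathbb E[f(su+y)\mid L]=\gamma(s)Ly$. The remainder is independent of $L$, so its finitely many coefficients on our frame tend to zero. Hence (13) holds up to $o(1)$. Apply Lemma 3 with $A=A_*$. ∎

## IV. The mean-field limit

We return to the original units. Let $\mathcal H_0$ have orthonormal basis $e_0,e_1,\dots$, and call $e_1,e_2,\dots$ *patterns*. Define $\mathcal H_{n+1}=\mathcal H_0\oplus\mathcal F(\mathcal H_n)$. The inclusion $\mathcal H_0\subset\mathcal H_1$ induces $\mathcal H_n\subset\mathcal H_{n+1}$ for all $n$. The completed union satisfies $\mathcal H=\mathcal H_0\oplus\mathcal F(\mathcal H)$. Thus $\varphi$ is a map from $\mathcal H$ to $\mathcal H_0^\perp\subset\mathcal H$ that obeys (4).

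The *mean-field network* is (1) on $\mathcal H$, with $\varphi$ in place of $f$, with $x(0)=e_0$, and with a piecewise continuous stimulus in the span of finitely many patterns. It has global solutions by the bound in Lemma 2.

Let $V_0$ be spanned by $e_0$ and finitely many patterns. Put $V_{-1}=0$ and $V_{n+1}=V_0\oplus\mathcal F(V_n)$. Define a linear map $\iota:\bigcup_nV_n\to\mathbb R^N$ by $\iota e_0=x(0)$, by $\iota e_j=\mathbf e_j$ on patterns, and recursively by $\iota=J\circ\mathcal F(\iota)$ on $\mathcal F(V_n)$. Then
$$
f(\iota x)=\iota\varphi(x). \tag{16}
$$

**Lemma 4.** *On each $V_n$, $\iota^*\iota\to I$ in probability. Let $(x,A)$ be a mean-field solution on $[0,T]$ with $h(t)\in V_0$, and let $\pi$ project onto $V_n$. Given $\epsilon>0$, for all large $n$ the finite network with stimulus $\iota h$ stays w.h.p. within $\epsilon$ of $(\iota\pi x,\ \iota\pi A\pi\iota^*)$.*

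*Proof.* For $V_0$ the first claim is the law of large numbers. Assume it for $V_n$. Then $\mathcal F(\iota)$ is asymptotically isometric on $\mathcal F(V_n)$. It maps
$$
V_{n+1}\ominus V_n=\mathcal F(V_n)\ominus\mathcal F(V_{n-1})
$$
into $\mathcal F(\iota V_{n-1})^\perp$, up to an $o(1)$ component in $\mathcal F(\iota V_{n-1})$. On the latter space $J$ is bounded, by the induction hypothesis.

The map $\iota|_{V_n}$ uses $J$ only on $\mathcal F(\iota V_{n-1})$. By Lemma 1, $J$ is conditionally standard Gaussian on the complement. The images of an orthonormal basis of $V_{n+1}\ominus V_n$ are therefore asymptotically orthonormal and orthogonal to $\iota V_n$.

The mean-field trajectory is a compact subset of the closure of $\bigcup_nV_n$. Hence $(\pi x,\pi A\pi)$ solves the mean-field equations with a residual that tends to zero uniformly as $n\to\infty$. By (16) and the first claim for $V_{n+1}$, its image solves (1) with a residual of the same size up to $o(1)$. Gronwall's inequality and (5) finish the proof. ∎

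## V. Writing a prescribed matrix

Let $\Pi$ project onto $\mathcal H_0^\perp$, and let $\mathcal E$ be the space of finite combinations of patterns.

**Proposition 5.** *Let $P$ be a finite-rank orthogonal projection with $\|\Pi P\|<1$, whose range lies in the closed space generated from the patterns by $\varphi$ and linear combinations. Let $m>0$, $m'\ge0$ and $u,y_*\in\mathcal E$. For every $\epsilon>0$ there are $k=p>0$, a time $T$ and a stimulus for which the mean-field network satisfies*
$$
\|A(T)-mP-m'u\otimes u\|<\epsilon,\qquad\|x(T)-y_*\|<\epsilon .
$$

*Proof.* With $k=p$ we have $\dot A=x\otimes x-A/p$.

*Step 0: erasing the initial state.* A stimulus along $e_1$ can impose any smooth path starting at zero on $\langle e_1,x\rangle$. Raise this coordinate to a large value $R$, hold it, and lower it to zero, taking time $R^{-3}$ for each stage. The damping during the hold is at least $R^4$. The integrals of $\|\varphi(x)\|$ and $\|x\|^2$ are $O(1/R)$. So the final $(x,A)$ is $O(1/R)$.

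By continuous dependence, it suffices to construct a protocol that starts from $x=0$, $A=0$. From now on $e_0$ plays no role, and in this proof $V_0$ is spanned by patterns only.

*Step 1: controlling the pattern component.* Write $x=y+z$ with $z=\Pi x$. For a smooth path $y(t)$ in the span of finitely many patterns, with $y(0)=0$, solve
$$
\dot z=-\mu z+\Pi Ax+\varphi(x),\qquad\dot A=x\otimes x-A/p \tag{17}
$$
with $\mu=\hat\mu(\|x\|^2)$. The stimulus $h=\dot y+\mu y-(I-\Pi)Ax$ lies in the same span and produces this solution. By bounded $L^1$ approximation we may allow piecewise continuous $y$, and prescribe $y(T)=y_*$.

*Step 2: controlling the damping.* Consider a solution of (17) in which $\mu(t)$ is any piecewise continuous function with $\inf_t[\mu-\hat\mu(\|x\|^2)]>0$. We claim that Step 1 can approximate it.

Choose $\beta(t)$ with $\hat\mu(\|x\|^2+\beta^2)=\mu$. Divide time into $n$ equal intervals, and on each add $\beta e$ to $y$, using a different unused pattern $e$ every time. Since $e\perp x$ and $Ae=0$, the old $(z,A)$ solves the new equations up to the residuals
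$$
\varphi(x+\beta e)-\varphi(x),\qquad \beta(e\otimes x+x\otimes e)+\beta^2e\otimes e .
$$
Residuals from different intervals are orthogonal, the first by (4) and the second in the Hilbert–Schmidt product. Their time integrals are thus uniformly $O(n^{-1/2})$. Gronwall's inequality proves the claim.

*Step 3: programs.* A *program* is a finite sequence of moves of two kinds.

- A *run* follows (17) without the term $-A/p$, with controls $y$ and $\mu$ as above.
- A *forgetting* move sends $(z,A)$ to $(0,\rho A)$, for some $\rho\in(0,1]$.

Every program can be approximated for all large $p$. For runs this is continuous dependence. To forget, set $y=0$ for a time $1+p\log(1/\rho)$, with a large constant $\mu$ independent of $p$. Since $\varphi(0)=0$, we have $\|z(t)\|\le e^{-\mu t/2}\|z(0)\|$. At most $\|z(0)\|^2/\mu$ is then added to $A$.

It remains to find a program that takes $(0,0)$ close to $(0,\ mP+m'u\otimes u)$. Put $B=\Pi A$. During a run, $(z,B)$ obeys the closed system
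$$
\dot z=-\mu z+Bx+\varphi(x),\qquad \dot B=z\otimes x. \tag{18}
$$
Let $\mathcal R$ be the norm closure of the set of $B$ for which some program reaches $(0,B)$. Moves are continuous in the initial state, and forgetting with $\rho=1$ resets $z$. Hence a program started at $(0,B)$ with $B\in\mathcal R$ ends with a matrix in $\mathcal R$.

*Step 4: recording.* Let $W\subset\mathcal H_0^\perp$ be finite-dimensional, and let $Q$ project onto $(\mathcal H_0\oplus W)^\perp$. A *$W$-assisted run* is (18) with an extra piecewise continuous input $w(t)\in W$ added to $\dot z$. It can impose any continuous piecewise smooth path on the $W$-component of $z$.

After an arbitrarily short ramp, hold $x-Qx$ at a vector $c\in\mathcal E+W$, with constant $\mu$. In the variables $\psi=\mu Qz$ and $\tau=t/\mu$, and while $\psi$ and $QB$ are bounded,
$$
\mu^{-2}\psi'=-\psi+Q(Bc+\varphi(c))+O(1/\mu),\qquad (QB)'=\psi\otimes c+O(1/\mu).
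$$
By variation of constants and Gronwall's inequality, as $\mu\to\infty$ the matrix $QB$ converges on bounded $\tau$-intervals to the solution of $(QB)'=Q(Bc+\varphi(c))\otimes c$. Along that solution the vector $Q(Bc+\varphi(c))$ is multiplied by $e^{\tau\|c\|^2}$. We can therefore approximate, for any $t\ge0$, the map
$$
QB\ \longmapsto\ QB+t\,Q(Bc+\varphi(c))\otimes c. \tag{19}
$$
When $W=0$ no assistance is needed, so $\mathcal R$ is invariant under (19) with $Q=\Pi$ and $c\in\mathcal E$.

*Step 5: stored subspaces.* A *table* is a finite sum $\sum_{j\ge1}w_j\otimes e_j$ with $w_j\in\mathcal H_0^\perp$. Call $W$ *stored* if $\mathcal R$ contains every table with range in $W$. The zero space is stored. Since $\mathcal R$ is closed, so is any limit of stored subspaces of equal dimension.

Let $\mathcal C$ be the set of limits of $B_i/L_i$ with $B_i\in\mathcal R$ and $L_i\to\infty$. It is a closed cone, and $\mathcal C\subset\mathcal R$ by forgetting. We claim that *the range of any table in $\mathcal C$ is stored*.

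By (19), $\mathcal C$ is invariant under $B\mapsto B(I+t\,c\otimes c)$ for $c\in\mathcal E$. Let $\Sigma$ be positive semidefinite and supported on finitely many patterns. Composing along its eigenvectors gives $B(I+t\Sigma)$. Dividing by $t\to\infty$ gives $B\Sigma\in\mathcal C$.

Now let the table $B$ be supported on a span $K$ of patterns. Let $K'$ be spanned by finitely many other patterns, and let $F:K'\to K$ be linear, extended by zero. Then
$$
B\,(F+P_{K'})(F+P_{K'})^*\,P_{K'}=BF\in\mathcal C .
$$
Two such transfers, the first to unused patterns, produce any table with range in $\operatorname{ran}B$. This proves the claim.

*Step 6: a stored subspace supplies the assistance.* Suppose that $W$ is stored and that a $W$-assisted run takes $(0,0)$ to $(z,B')$. Choose a span $K$ of $\dim W$ patterns, avoiding those used by the run and any other given finite set. Let $B_0$ be a table supported on $K$ that maps $K$ isometrically onto $W$.

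Start an ordinary run at $(0,LB_0)$, with $y$ replaced by $y+L^{-1}B_0^*w$. Then $LB_0x=w$ exactly. So $(z,B-LB_0)$ obeys the assisted equations with $y$ perturbed by $O(1/L)$. Hence
$$
LB_0+B'+o(1)\in\mathcal R\qquad(L\to\infty). \tag{20}
$$

*Step 7: enlarging the stored subspace.* Let $W$ be stored, and let $v\in\mathcal E+W$ with $\varphi(v)\notin W$. Take a pattern $e\perp v$ and put $c=v+\delta e$. By Step 4, an assisted run from $(0,0)$ gives $B'$ with $QB'e$ arbitrarily close to $t\delta\,Q\varphi(c)$.

Apply (20) with $K\perp e$. Then apply the unassisted map (19) with vector $e$ and parameter $L$, and divide by $L\to\infty$. This gives
$$
B_0+(B'e+\varphi(e))\otimes e\in\mathcal C .
$$
By Step 5, its range $W+\mathbb R\,Q(B'e+\varphi(e))$ is stored. Letting $t\to\infty$ and then $\delta\to0$ shows that $W+\mathbb R\varphi(v)$ is stored. Since $\varphi(V_n)$ spans $\Pi V_{n+1}$, induction shows that every $\Pi V_n$ is stored.

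*Step 8: writing the target.* After a small perturbation of $P$, we may assume that $\operatorname{ran}P\subset V_n$ for some $V_0$ and $n$, and that $\kappa=1-\|\Pi P\|^2>0$. Let $d$ be the rank of $P$, and take $W=\Pi V_{n+1}$.

An assisted run from $(0,0)$ can follow any piecewise linear path in $V_n$, because $Q\varphi$ vanishes there, so that $Qz$ and $QB$ stay zero. Hold $x$ for a long time $a$ at each vector of an orthonormal basis of $\operatorname{ran}P$, with short ramps between them. This makes $B'$ arbitrarily close to $a\Pi P$. By (20), with $K\perp V_0$, some program reaches a state $(0,A^0)$ such that
$$
\|\Pi(A^0-aP)x\|\le\|x\|\qquad\text{for all }x\perp K. \tag{21}
$$

*Step 9: consolidation.* The unwanted matrix $A^0-aP$ may be huge, so we amplify the target until it dominates. Write $A=(A^0-aP)+\tilde A$, so that $\tilde A$ starts at $aP$. Keep $y\in V_0$. Then (21) applies to $x$, and the range of $\tilde A$ stays in $V_0\oplus\mathcal H_0^\perp$. In this step constants depend on $\kappa$ and $d$, but not on $a$ or on the round $j$.

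Put $\vartheta=\kappa/10$ and $a_j=(1+\vartheta)^ja$. Suppose that at the start of round $j$ we have $\tilde A=A_j$ with
$$
\|A_j-a_jP\|\le\vartheta a_j. \tag{22}
$$
Let $P_j$ be the spectral projection of $A_j$ for its top $d$ eigenvalues. Choose an orthonormal eigenbasis of its range. For each basis vector $v$ in turn, with eigenvalue $\mu_v$, reset $z$ to zero and run for $0\le t\le\vartheta a_j$ with
$$
y=(I-\Pi)v,\qquad \mu(t)=\mu_v+t .
$$

Let $\bar A(t)$ be the matrix that would result from $A_j$ if $x$ were equal to $v$ throughout each of these runs. Then $\bar Av=\mu v$. By (22),
$$
\mu-\|\Pi\bar A\Pi\|\ge(\kappa-3\vartheta)a_j\ge\kappa a_j/2 .
$$
Put $\psi=x-v\in\mathcal H_0^\perp$ and $\Delta=\tilde A-\bar A$. At the start of each run $\|\psi\|\le1$. While $\|\psi\|\le2$, (17) and (21) give
$$
\tfrac d{dt}\|\psi\|\le-\tfrac12\kappa a_j\|\psi\|+C(1+\|\Delta\|),\qquad\|\dot\Delta\|\le C\|\psi\| .
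$$
So $1+\|\Delta\|+2C\|\psi\|/(\kappa a_j)$ has logarithmic growth rate $O(1/a_j)$. The round consists of $d$ runs of length $\vartheta a_j$, so $\Delta=O(1)$. It follows that $\|\psi\|\le1+O(1/a_j)<2$. For large $a$, the chosen $\mu$ thus satisfies the condition of Step 2, and
$$
A_{j+1}=A_j+\vartheta a_jP_j+O(1).
$$

The matrix $A_j+\vartheta a_jP_j$ has top spectral projection $P_j$, with a gap of at least $a_j/2$. Hence $\|P_{j+1}-P_j\|\le C/a_j$, and $A_j-a_jP_j$ changes by $O(1)$ per round. Summing over the rounds,
$$
\|A_{j+1}/a_{j+1}-P\|\le C/a+C(j+1)/a_{j+1}\le C'/a .
$$
For large $a$, this propagates (22) to all $j$.

Fix a large $a$, and then take $j$ so large that $(A^0-aP)/a_j$ is negligible. Forget with $\rho=m/a_j$, which leaves $A$ as close to $mP$ as desired. Finally, hold $y=u$ for a time $m'$ with very large $\mu$. Then $z=O(1/\mu)$, and the run adds $m'u\otimes u+O(1/\mu)$ to $A$. ∎

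## VI. Proof of Theorem 2

Use the units of (7). Choose $\lambda$ with $\mathrm{Im}\,\lambda=\eta$, $\mathrm{Re}\,\lambda>0$ and $|\lambda|<1$. Put $u=e_3$, and identify the span of $e_1,e_2$ with $\mathbb C$.

By (4), $S=D\varphi(\sqrt b\,u)/\sqrt{\xi'(b)}$ is an isometry from $u^\perp$ into $\mathcal H_0^\perp\subset u^\perp$. The planes $S^j\mathbb C$, $j\ge0$, are therefore mutually orthogonal, and
$$
Y\zeta=\sqrt{1-|\lambda|^2}\,\sum_{j\ge0}S^j(\bar\lambda^j\zeta)
$$
defines a real-linear isometry from $\mathbb C$ into $u^\perp$. It satisfies
$$
Y\zeta=\sqrt{1-|\lambda|^2}\,\zeta+SY(\bar\lambda\zeta). \tag{23}
$$

Differentiating the first identity in (4) gives $\langle Sy',\varphi(su+y)\rangle=\gamma(s)\langle y',y\rangle$ for $y,y'\perp u$. Since $\varphi$ takes values in $\mathcal H_0^\perp$, (23) yields
$$
\langle Y\zeta',\varphi(su+Y\zeta)\rangle=\gamma(s)\langle\zeta',\lambda\zeta\rangle,\qquad\langle u,\varphi(su+Y\zeta)\rangle=0 .
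$$
So for the frame $u$, $v_1=Y(1)$, $v_2=Y(i)$, with $u$ omitted if $b=0$, the map $P\varphi$ is exactly (13). By (23), $\|\Pi P\|=|\lambda|<1$. Moreover, the vector
$$
y_*=\sqrt b\,u+\sqrt{\frac{1-b}{1-|\lambda|^2}}\;e_1
$$
has $Py_*$ on the $(1,b)$-circle, and its norm does not depend on $q$.

Fix $q$ large enough for Lemma 3 with $R=\|y_*\|+1$. Apply Proposition 5 in the original units, with target matrix $\Omega_c(q)A_*$ from (14), target state $\sqrt q\,y_*$, and a sufficiently small error.

Let $V_0$ contain $e_0,\dots,e_3$ and all the patterns used. Project the frame onto $V_n$ for large $n$, map it to $\mathbb R^N$ by $\iota$, and orthonormalize. By Lemma 4 and (16), the finitely many coefficients of $Pf$ on this frame are w.h.p. as close to those of (13) as desired. By the same lemma, $A(T)$ and $x(T)$ in the finite network satisfy the other hypotheses of Lemma 3.

Stop the stimulus and the plasticity at time $T$. Lemma 3 gives convergence to an exponentially stable cycle. In the original units, its frequency is $\eta\,\Omega_c(bq)+O(1/q)$, and it is within $O(q^{-1/2})$ of a $(q,b)$-circle. ∎
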